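# Local Stochastic Approximation under Markovian Data: A Short Proof of the Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local stochastic approximation is a common model for federated learning and multi-task reinforcement learning. Doan (2020) bounded its mean square error under Markovian data, for constant and for time-varying step sizes. We derive both bounds, with smaller constants, from a single one-round estimate. Sampling variance, drift between agents and Markovian bias are usually estimated separately, but here one inequality handles all three. The proof needs no Gronwall estimate, no induction to show that the iterates are bounded, and no Poisson equation. Three constants in the original statements must be specified with care, and we give counterexamples showing why.

## 1 Introduction

This paper concerns local stochastic approximation (SA), a distributed form of the Robbins–Monro method [2]. Several agents seek the root of the sum of their operators. Each takes $H$ steps on its own data, after which a coordinator averages the results. Local stochastic gradient descent (SGD) and distributed temporal difference (TD) learning both have this form. In the latter, the data come from Markov chains.

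Doan [1, Theorems 1 and 2] gave finite-time bounds for this method when the operators are strongly monotone. With a constant step size $\alpha$, the mean square error falls geometrically to the level $O(\alpha\log(1/\alpha))$. With step sizes of order $1/k$, it is $O(\log(k)/k)$. Each bound rests on three technical lemmas, which control the drift within a round, the movement over a mixing time, and the bias.

Our aim is a simpler proof. We replace those six lemmas by one, using two observations.

1. Everything computed during the last mixing time, by any agent, lies in one small ball. Its radius is a small multiple of the size of the largest of these iterates, so that size bounds itself.
2. The change in squared error is exactly an inner product taken at the midpoint of two consecutive averages. This midpoint lies in the same ball, so there is no second-order term to estimate.

It then suffices to replace every point by the center of the ball, which is nearly independent of the current samples.

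We recover both theorems with their explicit constants, subject to three specifications. The constant $B$ must be a linear growth constant, which is how the proofs in [1] use it. If rounds share samples, as the indices printed in [1] indicate, the mixing time must include the overlap. Finally, the starting index in the second theorem must be at least $H/N$. Appendix B shows that the statements are false if any one of these is simply omitted.

### 1.1 Related works

Conditioning on an iterate one mixing time in the past is a standard idea, and we use it too. It appears in [3, 4] for bounded iterates, and in [5, 6] for linear and nonlinear SA without projection; see the survey [7]. The proofs in [5, 6], which [1] follows, bound the recent movement by a Gronwall argument and convert this into a bound in terms of the current iterate. They then split the bias into several terms and estimate the variance separately.

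The simplest earlier proof that we know is Mitra's [8], for one agent and a constant step size. It uses a variance bound, a Gronwall estimate for the first steps, a displacement bound and a four-term splitting of the bias. An induction then shows that the iterates are bounded in mean square, and a second pass through the recursion gives the rate. Its residual error bound depends on the initial point, unlike that of [1]. Our proof keeps a displacement bound and one two-term splitting, and these also cover the local steps.

Chandak [9] gives another elementary proof by induction, for martingale noise and general norms. A different route to Markovian noise uses the Poisson equation [10, 11], which requires constructing its solution and controlling its regularity.

For local SGD with independent data, see [12, 13]. Under Markovian data, longer analyses of related federated methods [14, 15] obtain a linear speedup in the number of agents. Neither [1] nor this paper claims such a speedup.

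Our two other tools are elementary. The midpoint identity is a difference of squares. Absorbing a small multiple of an unknown into its own bound is familiar from differential equations and from the analysis of random reshuffling [16]. It also occurs in [1, 5], after the Gronwall step. The simplification comes from applying it to the maximum over all agents and all recent steps, and from placing the midpoint in the resulting ball.

## 2 Local stochastic approximation

There are $N$ agents. Agent $i$ observes a Markov chain $\{X_i^n\}_{n\ge0}$ with stationary distribution $\pi_i$, and the chains are independent. The agent can evaluate maps $F_i(\cdot\,;x):\mathbb R^d\to\mathbb R^d$ at its samples. The goal is to find $\theta^*$ with

$$F(\theta^*)=\sum_{i=1}^N F_i(\theta^*)=0,\qquad F_i(\theta)=\mathbb E_{X\sim\pi_i}[F_i(\theta;X)]. \tag{1}$$

**Algorithm 1.** Fix $\bar\theta^0\in\mathbb R^d$, an integer $H\ge1$, and positive nonincreasing step sizes $\alpha_k$. In round $k=0,1,\dots$, each agent sets $\theta_i^{k,0}=\bar\theta^k$ and computes

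$$\theta_i^{k,t+1}=\theta_i^{k,t}-\alpha_{k+t}F_i(\theta_i^{k,t};X_i^{k,t}),\qquad t=0,\dots,H-1. \tag{2}$$

The coordinator then forms $\bar\theta^{k+1}=\frac1N\sum_i\theta_i^{k,H}$.

We treat two sampling rules, which coincide when $H=1$.

- *Fresh sampling:* $X_i^{k,t}=X_i^{kH+t}$, so the chain advances at every local step.
- *Overlapping sampling:* $X_i^{k,t}=X_i^{k+t}$, as printed in [1], so consecutive rounds share $H-1$ samples.

## 3 Convergence analysis

We bound $u_k=\mathbb E\|\bar\theta^k-\theta^*\|^2$ under the following standing assumptions.

**Assumption 1.** Each chain is finite, irreducible and aperiodic.

**Assumption 2.** For all $i,x,\theta,\omega$,

$$\|F_i(\theta;x)-F_i(\omega;x)\|\le L\|\theta-\omega\|.$$

**Assumption 3.** Equation (1) has a solution $\theta^*$, and for some $\mu>0$,

$$\Big\langle\theta-\theta^*,\tfrac1NF(\theta)\Big\rangle\ge\mu\|\theta-\theta^*\|^2\quad\text{for all }\theta.$$

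In [1] every $F_i$ is $\mu$-strongly monotone, which gives this inequality by summation over $i$.

Let $B$ be any constant such that

$$\|F_i(\theta;x)\|\le B(1+\|\theta\|)\quad\text{for all }i,x,\theta. \tag{3}$$

One choice is $B=\max\{L,\max_{i,x}\|F_i(0;x)\|\}$. Assumption 3 gives $\mu\|\theta-\theta^*\|\le\|F(\theta)\|/N$. Hence $\mu\le L$, and letting $\|\theta\|\to\infty$ shows that $\mu\le B$.

For $a>0$, let $\tau_0(a)$ be a positive integer such that, for all $n\ge\tau_0(a)$ and all $i,x,\theta$,

$$\big\|\mathbb E[F_i(\theta;X_i^n)\mid X_i^0=x]-F_i(\theta)\big\|\le(1+B^2)\,a\,(1+\|\theta\|). \tag{4}$$

Two notions of mixing time appear in [1]. One asks for total variation distance at most $a$, which gives (4) with $2B$ in place of $1+B^2$. The other is (4) with $1$ in place of $1+B^2$. Both are therefore admissible here. Put

$$\tau(a)=\begin{cases}\tau_0(a)&\text{for fresh sampling},\\ \tau_0(a)+H-1&\text{for overlapping sampling}.\end{cases}$$

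Let $C$ be any constant with $\tau(a)\le C\log(1/a)$ at the step sizes under consideration. Such a constant exists for $a\le1/2$, because a finite irreducible aperiodic chain converges geometrically in total variation [17, Theorem 4.9]. For overlapping sampling, $C$ depends on $H$.

Finally, write

$$\sigma=1+\|\theta^*\|,\qquad h_k=\sum_{t=0}^{H-1}\alpha_{k+t},\qquad D=19B^2H+57LBH+9.$$

Here $D$ equals the constant $B^2H+9+3(19L+6B)BH$ of [1], and $D\ge H\mu^2$. Every iterate takes finitely many values, so all expectations below are finite.

The first lemma restates (4) for an old iterate. It is an application of the Markov property, and Appendix A checks the indices.

**Lemma 1.** *Let $k\ge\ell\ge\tau(a)$, $z=\bar\theta^{k-\ell}$ and $\varepsilon=(1+B^2)a$. Then, for all $i$ and $0\le t<H$,*

$$\big\|\mathbb E[F_i(z;X_i^{k,t})\mid z]-F_i(z)\big\|\le\varepsilon(1+\|z\|). \tag{5}$$

*For fresh sampling, the condition $\ell\ge\tau(a)$ can be weakened to $\ell H\ge\tau(a)$.*

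The second lemma is the main step.

**Lemma 2.** *Let $0\le\ell\le k$, suppose that $z=\bar\theta^{k-\ell}$ satisfies (5), and put $s=h_{k-\ell}+\dots+h_k$. If*

$$6B(B+3L)s+6\varepsilon\le\delta\le\mu/2, \tag{6}$$

*then*

$$u_{k+1}\le\Big(1-\tfrac32\mu h_k\Big)u_k+\delta h_k\sigma^2. \tag{7}$$

*Proof.* **Step 1: all recent points lie in one ball.** Let $W$ consist of $\bar\theta^{k+1}$ and all $\theta_i^{j,t}$ with $1\le i\le N$, $k-\ell\le j\le k$ and $0\le t\le H$. In particular, $z,\bar\theta^k\in W$. Define the random variable

$$R=\sigma+\max_{\theta\in W}\|\theta-\theta^*\|.$$

On $W$ we have $1+\|\theta\|\le R$, and so $\|F_i(\theta;x)\|\le BR$. Each local step thus has length at most $BR$ times its step size. Averaging does not increase the largest distance from $z$. Therefore $W$ lies in the ball of radius $sBR$ about $z$.

Every point of $W$ is then within $2sBR$ of $\bar\theta^k$, so

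$$R\le\sigma+\|\bar\theta^k-\theta^*\|+2sBR.$$

By (6) and $\mu\le L$, we have $2sB\le1/18$. Hence $R\le\frac{18}{17}(\sigma+\|\bar\theta^k-\theta^*\|)$, and

$$\mathbb E R^2\le3(\sigma^2+u_k). \tag{8}$$

**Step 2: replace every point by the center.** The midpoint $m=(\bar\theta^k+\bar\theta^{k+1})/2$ also lies in the ball. By (2),

$$\begin{aligned}\|\bar\theta^{k+1}-\theta^*\|^2-\|\bar\theta^k-\theta^*\|^2&=2\langle m-\theta^*,\bar\theta^{k+1}-\bar\theta^k\rangle\\&=-\frac2N\sum_{i,t}\alpha_{k+t}\big\langle m-\theta^*,F_i(\theta_i^{k,t};X_i^{k,t})\big\rangle.\end{aligned} \tag{9}$$

For every $\theta\in W$ and all $i,x$,

$$\begin{aligned}&\langle m-\theta^*,F_i(\theta;x)\rangle-\langle z-\theta^*,F_i(z;x)\rangle\\&\qquad=\langle m-z,F_i(\theta;x)\rangle+\langle z-\theta^*,F_i(\theta;x)-F_i(z;x)\rangle\\&\qquad\ge-sB(B+L)R^2.\end{aligned} \tag{10}$$

**Step 3: take expectations at the center.** Condition on $z$, and apply (5) and Assumption 3. For each $t$,

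$$\begin{aligned}\frac1N\sum_i\mathbb E\big\langle z-\theta^*,F_i(z;X_i^{k,t})\big\rangle&\ge\mu\,\mathbb E\|z-\theta^*\|^2-\varepsilon\,\mathbb ER^2\\&\ge\mu u_k-(2sBL+\varepsilon)\,\mathbb ER^2.\end{aligned} \tag{11}$$

The last line uses $\mu\le L$ and $\|\bar\theta^k-\theta^*\|^2-\|z-\theta^*\|^2\le2R\cdot sBR$. Substituting (10) and (11) into the expectation of (9) gives

$$u_{k+1}\le(1-2\mu h_k)u_k+2h_k\big(sB(B+3L)+\varepsilon\big)\,\mathbb ER^2.$$

By (6) and (8), the last term is at most $\delta h_k(\sigma^2+u_k)$. Since $\delta\le\mu/2$, this proves (7). ∎

Both theorems use the same choice of parameters. Put $\tau_k=\tau(\alpha_k)$, and suppose that

$$k\ge\tau_k\qquad\text{and}\qquad\beta_k:=\tau_k\,\alpha_{k-\tau_k}\le\frac{\mu}{2D}. \tag{12}$$

Take $a=\alpha_k$ and $\ell=\tau_k$ in Lemma 1. Then $s\le2H\beta_k$ and $\varepsilon\le(1+B^2H)\beta_k$. The left side of (6) is therefore at most $(18B^2H+36LBH+6)\beta_k\le D\beta_k$. Lemma 2 applies with $\delta=D\beta_k$ and yields

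$$u_{k+1}\le\Big(1-\tfrac32\mu h_k\Big)u_k+D\sigma^2\beta_kh_k. \tag{13}$$

### 3.1 Constant step sizes

**Theorem 1.** *Let $\alpha_k=\alpha$, where $\alpha\tau(\alpha)\le\mu/(2D)$. Then, for all $k\ge\tau(\alpha)$,*

$$u_{k+1}\le(1-H\mu\alpha)^{k+1-\tau(\alpha)}\,u_{\tau(\alpha)}+\frac{CD\sigma^2}{\mu}\,\alpha\log(1/\alpha).$$

**Remark 1.** Theorem 1 of [1] assumes the stronger condition $\alpha\tau(\alpha)\le\mu/(8ND)$. Its contraction factor is $1-H\mu\alpha/N$, and its second term is $8N$ times ours. It therefore follows from the bound above.

*Proof.* Here $h_k=H\alpha$ and $\beta_k=\alpha\tau(\alpha)$. For $k\ge\tau(\alpha)$, inequality (13) gives

$$u_{k+1}\le(1-H\mu\alpha)u_k+HD\sigma^2\alpha^2\tau(\alpha).$$

We have $H\mu\alpha\le H\mu^2/(2D)<1$, so this can be iterated from $\tau(\alpha)$. The resulting geometric series is at most $1/(H\mu\alpha)$, and $\tau(\alpha)\le C\log(1/\alpha)$. ∎

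### 3.2 Time-varying step sizes

**Theorem 2.** *Let $\alpha_k=\alpha/(k+1)$ with $\alpha\ge2/(H\mu)$. Let $\mathcal K^*\ge2/(\mu\alpha)$ be an integer such that (12) holds for all $k\ge\mathcal K^*$. Then, for all $k\ge\mathcal K^*$,*

$$u_{k+1}\le\frac{(\mathcal K^*)^2\,u_{\mathcal K^*}}{(k+1)^2}+\frac{2\alpha^2CHD\sigma^2\log\big((k+1)/\alpha\big)}{k+1}.$$

**Remark 2.** Such a $\mathcal K^*$ exists because $\tau_k=O(\log k)$. Taking $\alpha=2N/(H\mu)$ gives Theorem 2 of [1], with $2$ in place of $16$ and with the weaker step size condition (12). The lower bound on $\mathcal K^*$ then reads $\mathcal K^*\ge H/N$. For overlapping sampling this is automatic, since $\tau_k\ge H$.

*Proof.* Let $k\ge\mathcal K^*$. The inequality between the harmonic and arithmetic means gives

$$\frac1{h_k}\le\frac1{H^2}\sum_{t=0}^{H-1}\frac1{\alpha_{k+t}}\le\frac{k+1}{H\alpha}+\frac1{2\alpha}\le\frac34\mu(k+1).$$

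The coefficient of $u_k$ in (13) is thus at most $1-2/(k+1)\le k^2/(k+1)^2$.

Next, $\beta_k\le\mu/(2D)\le1/(2H\mu)\le\alpha$. Since $(k+1-\tau_k)\beta_k=\alpha\tau_k$, we get

$$(k+1)\beta_k=\tau_k(\alpha+\beta_k)\le2\alpha\tau_k.$$

Also $(k+1)h_k\le H\alpha$. Multiplying (13) by $(k+1)^2$ therefore gives

$$(k+1)^2u_{k+1}\le k^2u_k+2\alpha^2CHD\sigma^2\log\big((k+1)/\alpha\big).$$

Sum these inequalities from $\mathcal K^*$ to $k$. There are at most $k+1$ logarithmic terms, all positive, and the last is the largest. Dividing by $(k+1)^2$ finishes the proof. ∎

## 4 Motivating applications

We check the assumptions in two of the settings considered in [1].

### 4.1 Federated learning

Let $F_i(\theta;x)=\nabla G_i(\theta;x)$, where every sample loss has an $L$-Lipschitz gradient and the data satisfy Assumption 1. Algorithm 1 is then local SGD. Assumption 3 holds if the average loss $\frac1N\sum_i\mathbb E_{\pi_i}G_i(\theta;X)$ is $\mu$-strongly convex. The losses of individual agents need not be convex.

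### 4.2 Distributed multi-task reinforcement learning

Suppose that a fixed policy induces a finite irreducible aperiodic chain in each environment. The transitions $x=(y,y')$ of positive probability then satisfy Assumption 1. With features $\|\phi_i(y)\|\le1$, rewards $|r_i(x)|\le r$ and discount factor $\gamma\in(0,1)$, distributed TD(0) corresponds to

$$F_i(\theta;x)=\big(\langle\phi_i(y)-\gamma\phi_i(y'),\theta\rangle-r_i(x)\big)\phi_i(y).$$

We may take $L=2$ and $B=\max\{2,r\}$.

Let $\Sigma_i=\mathbb E_{\pi_i}[\phi_i(y)\phi_i(y)^T]$. As in [18], stationarity and the Cauchy–Schwarz inequality give

$$\langle w,F_i(\theta+w)-F_i(\theta)\rangle\ge(1-\gamma)\,w^T\Sigma_iw.$$

Assumption 3 therefore holds with $\mu=(1-\gamma)\lambda_{\min}\big(\frac1N\sum_i\Sigma_i\big)$ whenever this number is positive.

## 5 Concluding remark

Both bounds of [1] follow from one comparison with an old average. Inequality (10) covers the variance, the local drift and the movement over a mixing time, because all the points involved lie in the same small ball. The dependence structure of the data enters only through (5).

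## References

[1] T. T. Doan, "Local stochastic approximation: A unified view of federated learning and distributed multi-task reinforcement learning algorithms," arXiv:2006.13460, 2020.

[2] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[3] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, 2012.

[4] J. Bhandari, D. Russo, and R. Singal, "A finite time analysis of temporal difference learning with linear function approximation," *COLT*, 2018.

[5] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," *COLT*, 2019.

[6] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, "Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning," *Automatica*, vol. 146, 2022.

[7] Z. Chen and S. T. Maguluri, "Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework," arXiv:2605.31309, 2026.

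[8] A. Mitra, "A simple finite-time analysis of TD learning with linear function approximation," arXiv:2403.02476, 2024.

[9] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[10] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[11] W.-C. Lee and F. Orabona, "A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging," arXiv:2606.24981, 2026.

[12] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[13] A. Khaled, K. Mishchenko, and P. Richtárik, "Tighter theory for local SGD on identical and heterogeneous data," *AISTATS*, 2020.

[14] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated stochastic approximation under Markov noise and heterogeneity: Applications in reinforcement learning," arXiv:2206.10185.

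[15] F. Zhu, A. Mitra, and R. W. Heath, "Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling," arXiv:2504.11645, 2025.

[16] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[17] D. A. Levin, Y. Peres, and E. L. Wilmer, *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[18] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Automat. Control*, vol. 42, 1997.

## A Proof of Lemma 1

Let $\mathcal F_n$ be generated by all the chains up to time $n$. Put $n=(k-\ell)H$ for fresh sampling and $n=k-\ell+H-1$ for overlapping sampling. In both cases $z$ is $\mathcal F_n$-measurable, and the time index of $X_i^{k,t}$ is at least $n+\tau_0(a)$.

Since the chains are independent, each is Markov with respect to this filtration. Applying (4) with $\theta=z$ and $x=X_i^n$ proves the bound conditionally on $\mathcal F_n$. The tower property and Jensen's inequality then give (5). ∎

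## B Why the three specifications are needed

These examples play no part in the proofs above. Each has $N=1$, $\mu=1$ and $\tau_0\equiv1$. We test the bounds of [1] with $\tau\equiv1$ and $C=1$.

### B.1 The constant $B$

Lemma 2 of [1] asserts (3) for $B=\max_{i,x}\|F_i(0;x)\|$. Take $H=1$ and $F(\theta;x)=(\theta_1,L\theta_2)$ with $L>144$. That formula gives $B=0$, so the step size condition of [1] allows $\alpha=1/72$. The iterates started at $(0,1)$ diverge, while the claimed bound stays bounded.

### B.2 The starting index $\mathcal K^*$

Take $F(\theta;x)=\theta$ on $\mathbb R$, with $B=L=1$ and $\alpha=2/H$. For every $H$, the three upper bounds that [1] imposes on $\beta_k=2/(Hk)$ hold for all $k\ge K:=1360$. (The further inequality $\sum_{t=k-\tau_k}^k\alpha_t\le\beta_k$ displayed there would force $k+1\le\tau_k(\tau_k+1)$. It fails for large $k$ in every problem, and we do not assume it.)

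Since $h_K\le(2/H)\log(1+H/K)$, we can fix $H>2$ so large that $1-h_K>K/(K+1)$. Then $u_{K+1}\ge(1-h_K)^2u_K$, and $u_K$ is a positive multiple of $|\bar\theta^0|^2$. For large $\bar\theta^0$, this contradicts the bound of [1, Theorem 2] at $k=\mathcal K^*=K$.

### B.3 Overlapping samples

Let $H$ be large and even, and put $\alpha=H^{-3/2}$. Let the samples be independent and uniform on $\{1,\dots,H^2\}$. Write $\theta=(v,y)$, where $v\in\mathbb R^{H^2}$ and $y$ has a coordinate $y_S$ for each set $S$ of $H$ states. Define

$$\psi_S(v)=\Big(\min_{j\in S,\ j'\notin S}(v_j-v_{j'})\Big)_+,\qquad c_S(x)=2+\frac{10}H-10\cdot\mathbf 1\{x\in S\}.$$

With $e_x$ denoting a standard basis vector, set

$$F(\theta;x)=\Big(2v-e_x,\ \big(c_S(x)y_S-\psi_S(v)\big)_S\Big).$$

Each $\psi_S$ is $\sqrt2$-Lipschitz, and at most one is nonzero at any point. Hence $\psi=(\psi_S)_S$ is $2$-Lipschitz, and we may take $B=L=10$. The mean operator is $(2v-H^{-2}\mathbf 1,\ 2y-\psi(v))$. It is $1$-strongly monotone, because $2p^2+2q^2-2pq\ge p^2+q^2$. Its root is $(\mathbf 1/(2H^2),0)$.

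Start at $\bar\theta^0=0$ and use overlapping sampling. With probability at least $1/2$, the first $H$ samples are distinct; let $S$ be their set. After round $0$, the vector $v$ is at least $\alpha/2$ on $S$ and vanishes elsewhere, so $\psi_S(v)\ge\alpha/2$.

The coordinate $y_S$ stays nonnegative. Each step multiplies it by at least $1+7\alpha$ if the sample lies in $S$, and by at least $1-3\alpha$ otherwise, and then adds $\alpha\psi_S(v)$. Thus $y_S\ge\alpha^2/4$ after round $1$. In each of rounds $2,\dots,H/2$, at least half the samples lie in $S$, so $y_S$ grows by a factor of at least

$$[(1+7\alpha)(1-3\alpha)]^{H/2}\ge e^{\alpha H}.$$

Consequently,

$$u_{H/2+1}\ge\tfrac1{32}H^{-6}e^{\sqrt H-2}\longrightarrow\infty\qquad(H\to\infty).$$

On the other hand, $\alpha H\to0$, so the step size condition of [1, Theorem 1] holds for large $H$. Its claimed bound is at most $u_1+O(H^{-1/2}\log H)$. This stays bounded, since $1+\|\bar\theta^1\|\le(1+10\alpha)^H\to1$. The mixing time of the chain alone therefore cannot serve as $\tau$ for all $H$.

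The failure requires a large $H$. If $H\le7N\tau_0$, where $\tau_0=\tau_0(\alpha)$, then [1, Theorem 1] holds for overlapping sampling with $\tau_0$ itself. To see this, let $k\ge\tau_0$ and take $\ell=\min\{k,\tau_0+H-1\}$. Condition (5) holds by Lemma 1, or directly by (4) when $\ell=k$, since $z$ is then deterministic. Under the step size condition of [1], Lemma 2 applies with

$$\delta=D\alpha(\tau_0+H)/2\le4ND\alpha\tau_0\le\mu/2.$$

Iterating (7) as in the proof of Theorem 1 gives the claimed bound.
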